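\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\en}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf\large A Short Error Analysis of the Penalty Finite Element Method for the Feedback-Controlled Chafee-Infante Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimate of Kundu and Singh for the penalized, piecewise linear, semi-discrete approximation of the one-dimensional Chafee-Infante equation with Dirichlet boundary feedback. The scheme is compared directly with the Dirichlet closed loop, through one continuous dependence lemma and one explicit approximation operator. The initial state is only required to lie in $H^2$ and to satisfy the boundary conditions of the closed loop. If the diffusion coefficient $\nu$, the linear reaction coefficient $\alpha$ and the gain $r$ satisfy $\nu r^2+\alpha(r+3)<6\nu$, the argument also gives sharper bounds. With penalty parameter $\epsilon$ and mesh size $h$, the error is $O(\epsilon+h)$ in $L^2$ and $O(\sqrt\epsilon+h+rh^2/\sqrt\epsilon)$ in $H^1$, it decays exponentially in time, and the gain need not tend to zero with $\epsilon$.
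\end{abstract}

\section{Introduction.}
Let $\nu,\alpha,\delta,r$ be positive constants. The subject of this paper is the Chafee-Infante equation in closed loop with a Dirichlet boundary feedback,
\begin{align}
&y_t-\nu y_{xx}=\alpha y-\delta y^3,\qquad x\in(0,1),\ t>0,\label{d1}\\
&y(t,0)=0,\qquad y(t,1)=u(t):=-r\int_0^1xy(t,x)\,dx,\label{d2}\\
&y(0,x)=y_0(x).\label{d3}
\end{align}
Karafyllis and Krstic \cite{KK} proved global exponential stability for a class of systems of this type, under conditions on the coefficients and the gain. Their Lyapunov functional is here a multiple of $\int_0^1y^2dx+r(\int_0^1xy\,dx)^2$.

The penalty method replaces the condition at $x=1$ by the Robin condition
\begin{equation}\label{robin}
\epsilon y^\epsilon_x(t,1)+y^\epsilon(t,1)=-r\int_0^1xy^\epsilon(t,x)\,dx,\qquad\epsilon>0.
\end{equation}
For elliptic equations the method was analyzed by Babu\v ska \cite{Ba} and by Barrett and Elliott \cite{BE}. It was studied for parabolic equations with rough boundary data in \cite{BER}, and for optimal Dirichlet control in \cite{CMR}. Kundu and Singh \cite{KS} applied it to \eqref{d1}--\eqref{d3}, and theirs is the work closest to ours. Let $y_h^\epsilon$ be the piecewise linear semi-discrete solution of the penalized problem and $u_h^\epsilon$ its control. Their main result \cite[Theorem 5.1]{KS} states that
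\begin{equation}\label{KS}
\norm{y-y_h^\epsilon}_i\le C\Big(\sqrt\epsilon+h^{2-i}+\frac{h^{2-i}}{\sqrt\epsilon}\Big),\quad i=0,1,\qquad
|u-u_h^\epsilon|\le Cr\Big(\sqrt\epsilon+h^2+\frac{h^2}{\sqrt\epsilon}\Big),
\end{equation}
with $C$ independent of $t$, $h$ and $\epsilon$. Its hypotheses include
\begin{equation}\tag{A}\label{A}
\alpha<\nu,\qquad r^2\le\tfrac32\,\epsilon,
\end{equation}
an initial state $y_0\in H^3(0,1)$ satisfying \eqref{d2}, and a regularity bound for $y^\epsilon$.

The proof in \cite{KS}, which is the only one we know, passes through $y^\epsilon$. It uses estimates for $y$ up to $y_{tt}$ and $y_{xxt}$, a Galerkin construction and six a priori lemmas for $y^\epsilon$, two estimates for $y-y^\epsilon$, and two for $y^\epsilon-y_h^\epsilon$. Our proof does not involve $y^\epsilon$ and uses no result of \cite{KS} or \cite{KK}. Its contributions are as follows.
\begin{itemize}
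\item A rank-one change of test function puts the Dirichlet problem and the scheme into the same symmetric form. A single continuous dependence lemma then yields the existence, uniqueness and regularity of $y$, the stability of the scheme, and the error estimate.
\item An average over dilations turns a function satisfying the Dirichlet feedback condition into a finite element function whose residual has no boundary term. The time derivative of the boundary flux therefore never has to be estimated.
\item We obtain \eqref{KS} under \eqref{A} for every $y_0\in H^2(0,1)$ satisfying \eqref{d2}, with no regularity hypothesis on $y^\epsilon$ (Corollary \ref{cor}).
\item For the same initial states, and with \eqref{A} replaced by $\nu r^2+\alpha(r+3)<6\nu$, we obtain the sharper bounds of Theorem \ref{main}. They allow $\epsilon\to0$ with a fixed gain, which \eqref{A} excludes.
\end{itemize}

Several ingredients come from earlier work. For $\epsilon=0$, the inner product used below is that of the Lyapunov functional of \cite{KK}, and the H\"older estimate of the cubic term is also theirs (see also \cite[Lemma 2.1]{KS}). We adjust the weight in this inner product so that it symmetrizes the penalized problem as well. Splitting the error by an auxiliary projection is the method of Wheeler \cite{Wh}; see \cite{Th}. Our averaging operator is a variant of the classical substitution $v=w+\epsilon w_x$, which links Robin and Dirichlet conditions in heat conduction \cite{CJ}. The existence proof is a standard Galerkin argument \cite{Li}.

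We use the following notation.
\begin{itemize}
\item The inner product and norm of $L^2=L^2(0,1)$ are $(\cdot,\cdot)$ and $\norm{\cdot}=\norm{\cdot}_0$. The norms of $H^j(0,1)$ and $L^\infty(0,1)$ are $\norm{\cdot}_j$ and $\norm{\cdot}_\infty$. The letter $x$ also denotes the function $x\mapsto x$.
\item We put $f(v)=\alpha v-\delta v^3$, $Bv=v(1)+r(x,v)$, and
\[
V=\{v\in H^1(0,1):v(0)=0\},\qquad V_0=\{v\in V:Bv=0\}.
\]
\item For $v\in V$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{basic}
(x,v)^2\le\tfrac13\norm v^2,\qquad\norm v^2\le\tfrac12\norm{v_x}^2,\qquad\norm v_\infty\le\norm{v_x},\qquad\norm v_\infty^2\le2\norm v\norm{v_x}.
\end{equation}
\end{itemize}

Section 2 derives the symmetric formulation. Section 3 proves the continuous dependence lemma and applies it to the Dirichlet problem. Section 4 contains the error estimates. The Appendix concerns only $\epsilon>1$, where \eqref{KS} reduces to a boundedness statement.

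\section{Dirichlet and Penalized Control Problems.}
By a solution of \eqref{d1}--\eqref{d3} on $[0,T)$ we mean a function $y\in C([0,T);V_0)$ with $y(0)=y_0$ and $y_t,y_{xx}\in L^2_{\rm loc}((0,T);L^2)$ that satisfies \eqref{d1} almost everywhere. The weak form of the penalized problem is
\begin{equation}\label{pen}
(y_t^\epsilon,\chi)+\nu a(y^\epsilon,\chi)=(f(y^\epsilon),\chi)\quad\forall\chi\in V,
\qquad a(v,\chi):=(v_x,\chi_x)+\frac1\epsilon\,Bv\,\chi(1),
\end{equation}
with $y^\epsilon(0)=y_0$.

For $\epsilon\ge0$, put $\kappa=r/(1+\epsilon)$ and define
\begin{align*}
&M\chi=\chi+\kappa(x,\chi)x,&&\ip v\chi=(v,M\chi)=(v,\chi)+\kappa(x,v)(x,\chi),\\
&\en v^2=\norm{v_x}^2+\frac1\epsilon(Bv)^2,&&b(v,\chi)=(v_x,\chi_x)+\frac1\epsilon Bv\,B\chi-\kappa r(x,v)(x,\chi).
\end{align*}
Write $\norm v_*^2=\ip vv$, and let $V_\epsilon=V$ for $\epsilon>0$. The value $\epsilon=0$ stands for the Dirichlet problem. In that case $b$ and $\en\cdot$ are used only on $V_0$, and the terms containing $1/\epsilon$ are omitted. The map $M$ is a bijection of every subspace of $V$ that contains $x$, since $M^{-1}\phi=\phi-\kappa(1+\kappa/3)^{-1}(x,\phi)x$.

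\begin{lemma}\label{sym}
If $\epsilon>0$, then $a(v,M\chi)=b(v,\chi)$ for $v,\chi\in V$. If $\epsilon=0$, then $M$ maps $V_0$ onto $H_0^1(0,1)$, and $(v_x,(M\chi)_x)=b(v,\chi)$ for $v,\chi\in V_0$.
\end{lemma}
\begin{proof}
Since $r-\kappa=\epsilon\kappa$, we have
\[
(M\chi)(1)=B\chi-\epsilon\kappa(x,\chi),\qquad(v_x,(M\chi)_x)=(v_x,\chi_x)+\kappa(x,\chi)v(1).
\]
Both claims follow on inserting $v(1)=Bv-r(x,v)$.
\end{proof}

Thus, for $\epsilon=0$, we have $b(v,\chi)=-\ip{v_{xx}}\chi$ whenever $v\in H^2\cap V_0$ and $\chi\in V_0$. Moreover, the Dirichlet problem and the penalized problem both take the symmetric form
\begin{equation}\label{weak}
\ip{v_t}\chi+\nu b(v,\chi)=\ip{f(v)}\chi\qquad\forall\chi\in V_\epsilon.
\end{equation}

Except in Corollary \ref{cor} and the Appendix, we make the following assumption.

\medskip
\noindent\textbf{(H).} The gain satisfies $0<r\le r_0$, where $r_0$ and the decay rate $\gamma>0$ are fixed numbers with
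\[
\mu:=\nu-\tfrac16\big(\nu r_0^2+(\alpha+\gamma)(r_0+3)\big)>0.
\]

Such numbers exist exactly when $\nu r^2+\alpha(r+3)<6\nu$. This is the stability condition on the Dirichlet closed loop in \cite[Lemma 2.1]{KS}. It implies $r_0<\sqrt6$, and hence $\norm v^2\le\norm v_*^2\le2\norm v^2$. Unless stated otherwise, $C$ depends only on $\nu,\alpha,\delta,\gamma,r_0$ and a bound for $\norm{y_0}_2$. It is independent of $t$, $\epsilon$, $r$ and the mesh.

\begin{lemma}\label{coer}
Assume {\rm(H)}. For $\epsilon\ge0$, $v\in V_\epsilon$ and $w\in V$,
\begin{align}
&\mu\en v^2+(\alpha+\gamma)\norm v_*^2\le\nu b(v,v)\le\nu\en v^2,\label{c1}\\
&\ip{(w+v)^3-w^3}v\ge-78\norm w_\infty^2\norm v^2.\label{c2}
\end{align}
\end{lemma}
\begin{proof}
We have $b(v,v)=\en v^2-\kappa r(x,v)^2$. By \eqref{basic} and $\kappa\le r\le r_0$,
\[
\nu\kappa r(x,v)^2+(\alpha+\gamma)\norm v_*^2\le\tfrac13\big(\nu r_0^2+(\alpha+\gamma)(r_0+3)\big)\norm v^2\le(\nu-\mu)\norm{v_x}^2.
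\]
This proves \eqref{c1}. Next, $\kappa\norm x_{L^4}\norm x_{L^{4/3}}\le\sqrt6\,(27/1715)^{1/4}<7/8$, so H\"older's inequality gives
\[
\ip{v^3}v=\norm v_{L^4}^4+\kappa(x,v^3)(x,v)\ge\tfrac18\norm{v^2}^2.
\]
Since $(w+v)^3-w^3=v^3+3wv^2+3w^2v$, the left side of \eqref{c2} is at least
\[
\tfrac18\norm{v^2}^2-6\norm w_\infty\norm{v^2}\norm v-6\norm w_\infty^2\norm v^2\ge-78\norm w_\infty^2\norm v^2.\qedhere
\]
\end{proof}

\section{Continuous Dependence Property and Stabilization.}
The next lemma contains the only two energy estimates needed under (H).

\begin{lemma}\label{dep}
Assume {\rm(H)}. Let $\epsilon\ge0$, let $0<T\le\infty$, and let $X$ be a subspace of $V_\epsilon$. Let $W\in L^2(0,T;V)$ and $g\in L^2(0,T;L^2)$ satisfy
\[
\int_0^T\norm W_\infty^2dt\le L,\qquad G^2:=\int_0^Te^{2\gamma t}\norm g^2dt<\infty.
\]
Suppose that $\theta\in C([0,T);L^2)\cap H^1_{\rm loc}((0,T);L^2)$ and that, for almost every $t$, we have $\theta(t)\in X$ and
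\begin{equation}\label{diff}
\ip{\theta_t}\chi+\nu b(\theta,\chi)=\ip{f(W+\theta)-f(W)+g}\chi\qquad\forall\chi\in X.
\end{equation}
Then, for $0\le t<T$,
\begin{equation}\label{e1}
e^{2\gamma t}\norm{\theta(t)}^2+\int_0^te^{2\gamma s}\en\theta^2ds\le C\big(\norm{\theta(0)}^2+G^2\big).
\end{equation}
If, in addition, $X$ is finite dimensional and $\sup_t\norm W_\infty$, $\norm{\theta(0)}$ and $G$ are at most $L$, then
\begin{equation}\label{e2}
e^{2\gamma t}\en{\theta(t)}^2\le C\big(\en{\theta(0)}^2+G^2\big).
\end{equation}
Here $C$ depends only on $\nu,\alpha,\delta,\gamma,r_0$ and $L$.
\end{lemma}
\begin{proof}
Take $\chi=\theta$. Lemma \ref{coer} and the bound $|\ip g\theta|\le2\norm g\norm\theta\le\mu^{-1}\norm g^2+\frac\mu2\en\theta^2$ give
\[
\frac d{dt}\big(e^{2\gamma t}\norm\theta_*^2\big)+\mu e^{2\gamma t}\en\theta^2\le156\,\delta\norm W_\infty^2e^{2\gamma t}\norm\theta_*^2+\frac2\mu e^{2\gamma t}\norm g^2.
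\]
Gronwall's inequality yields \eqref{e1}.

Under the additional hypotheses, \eqref{e1} gives $\norm\theta\le C$. By \eqref{basic}, the function $F=f(W+\theta)-f(W)$ therefore satisfies
\[
\norm F\le C\big(1+\norm\theta_\infty^2\big)\norm\theta\le C\big(\norm\theta+\norm\theta^2\norm{\theta_x}\big)\le C\en\theta.
\]
Take $\chi=\theta_t$. Since $b$ is symmetric,
\[
\frac\nu2\frac d{dt}b(\theta,\theta)=\ip{F+g}{\theta_t}-\norm{\theta_t}_*^2\le\tfrac14\norm{F+g}_*^2\le C\en\theta^2+\norm g^2.
\]
By \eqref{c1}, it follows that $\frac d{dt}\big(e^{2\gamma t}b(\theta,\theta)\big)\le Ce^{2\gamma t}(\en\theta^2+\norm g^2)$. Integrating and using \eqref{e1} and \eqref{c1}, we obtain \eqref{e2}.
\end{proof}

\subsection{Stabilization.}
All that we need to know about $y$ follows from \eqref{e1} with $\epsilon=0$ and $g=0$.

\begin{theorem}[Regularity]\label{reg}
Assume {\rm(H)} and let $y_0\in H^2\cap V_0$. Then \eqref{d1}--\eqref{d3} has a unique solution on $[0,\infty)$, and
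\begin{equation}\label{regb}
\sup_{t\ge0}e^{2\gamma t}\norm{y(t)}_2^2+\int_0^\infty e^{2\gamma t}\big(\norm{y_t}_1^2+\norm y_3^2\big)dt\le C.
\end{equation}
\end{theorem}
\begin{proof}
Choose finite dimensional spaces $X_1\subset X_2\subset\cdots\subset V_0$ with dense union and with $y_0\in X_1$. Let $y^n$ be the smooth $X_n$-valued solution of \eqref{weak} for $\epsilon=0$ and $\chi\in X_n$, with $y^n(0)=y_0$. Estimate \eqref{e1} with $W=0$ shows that $y^n$ is global and that $\int_0^\infty e^{2\gamma t}\norm{y_x^n}^2dt\le C$.

We may therefore apply \eqref{e1} again, with $W=y^n$ and $\theta=y^n(\cdot+\tau)-y^n$. Dividing by $\tau^2$ and letting $\tau\to0$, we get
\[
e^{2\gamma t}\norm{y_t^n(t)}^2+\int_0^te^{2\gamma s}\norm{y_{xt}^n}^2ds\le C\norm{y_t^n(0)}^2\le C.
\]
The last inequality holds because $\ip{y_t^n(0)}\chi=\ip{\nu y_0''+f(y_0)}\chi$ for all $\chi\in X_n$.

Thus $e^{\gamma t}y^n$ is bounded in $H^1(0,\infty;V_0)$, and hence in $C^{1/2}([0,\infty)\times[0,1])$. A subsequence converges weakly in the first space and, by the Arzel\`a-Ascoli theorem, locally uniformly. The corresponding limit $y$ satisfies \eqref{weak}, $y(0)=y_0$, and
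\[
\operatorname*{ess\,sup}_{t>0}e^{2\gamma t}\big(\norm y_1^2+\norm{y_t}^2\big)+\int_0^\infty e^{2\gamma t}\big(\norm y_1^2+\norm{y_t}_1^2\big)dt\le C.
\]
Since $MV_0=H_0^1(0,1)$, equation \eqref{weak} says that $\nu y_{xx}=y_t-f(y)$. Together with $\norm{f(y)}_1\le C\norm y_1$, this gives \eqref{regb}. The $H^2$ bound extends from almost every $t$ to every $t$ because $y$ is continuous in $V$.

If $\tilde y$ is another solution, then \eqref{e1} with $X=V_0$, $W=y$ and $\theta=\tilde y-y$ gives $\tilde y=y$.
\end{proof}

\begin{remark}
For $\epsilon>0$ and $X_n\subset V$, the same proof gives \eqref{regb} for $y^\epsilon$, uniformly in $\epsilon$, provided that $y_0\in H^2\cap V$ satisfies \eqref{robin}. This condition is necessary, because a function in $L^\infty(0,T;H^2)\cap C([0,T];L^2)$ is continuous with values in $C^1[0,1]$. For $y_0\in V_0$ it means that $y_0'(1)=0$. The regularity bound \cite[(3.6)]{KS} therefore restricts the initial state. We do not assume it.
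\end{remark}

\section{Finite Element Approximation.}
Take any partition of $[0,1]$, and let $h$ be the length of its longest interval. Let $S_h\subset V$ be the space of continuous piecewise linear functions vanishing at $0$, and let $I_h:V\to S_h$ be nodal interpolation. Note that $x\in S_h$. Since $\chi_x$ is piecewise constant for $\chi\in S_h$, we have
\begin{equation}\label{ritz}
((w-I_hw)_x,\chi_x)=0\qquad\forall w\in V,\ \chi\in S_h.
\end{equation}
Thus $I_h$ is the auxiliary projection of \cite{KS}, and $\norm{(I_hw)_x}\le\norm{w_x}$. We also use the standard bounds $\norm{w-I_hw}_i\le Ch^{j-i}\norm w_j$ for $0\le i<j\le2$.

The scheme of \cite{KS} determines $y_h^\epsilon(t)\in S_h$ by
\begin{equation}\label{fem}
(y_{ht}^\epsilon,\chi)+\nu a(y_h^\epsilon,\chi)=(f(y_h^\epsilon),\chi)\quad\forall\chi\in S_h,\qquad y_h^\epsilon(0)=I_hy_0.
\end{equation}
Its control is $u_h^\epsilon=-r(x,y_h^\epsilon)$. Replacing $\chi$ by $M\chi\in S_h$ shows that $y_h^\epsilon$ satisfies \eqref{weak} for $\chi\in S_h$. By Lemma \ref{dep} with $W=g=0$, it exists for all $t\ge0$, and
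\begin{equation}\label{dstab}
\norm{y_h^\epsilon(t)}\le Ce^{-\gamma t}\norm{I_hy_0},\qquad\en{y_h^\epsilon(t)}\le Ce^{-\gamma t}\en{I_hy_0}.
\end{equation}

\subsection{Error estimates.}
For $v\in V$, define
\[
(Kv)(x)=\int_0^1v(s^\epsilon x)\,ds,\qquad\Pi v=I_hKv+c(v)\,x,\qquad c(v)=\frac{r\,(x,v-I_hKv)}{1+\epsilon+r/3}.
\]
The operator $K$ converts the Dirichlet value of $v$ at $x=1$ into a Robin value. The term $c(v)x$ corrects the resulting change in the feedback integral. The map $\Pi:V\to S_h$ is linear and does not depend on time.

\begin{lemma}\label{proj}
Let $0<\epsilon\le1$, $r\le r_0$ and $v\in V$. Whenever the norms on the right are finite,
\begin{align}
&\norm{v-Kv}_2\le C\epsilon\norm v_3,\label{p1}\\
&\norm{v-\Pi v}_i\le C(\epsilon+h^{j-i})\norm v_j,\qquad0\le i<j\le2,\label{p2}\\
&\norm{I_hv-\Pi v}_1\le C(\epsilon+rh^2)\norm v_2.\label{p3}
\end{align}
Moreover, if $v\in H^2\cap V_0$, then
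\begin{equation}\label{p4}
a(\Pi v,\chi)=-((Kv)_{xx},\chi)\qquad\forall\chi\in S_h.
\end{equation}
\end{lemma}
\begin{proof}
Put $w=Kv$ and $c=c(v)$. We have $w(0)=0$. For $j\ge1$, Minkowski's inequality and a change of variables give
\[
\norm{w^{(j)}}\le\int_0^1s^{j\epsilon-\epsilon/2}ds\;\norm{v^{(j)}}\le\norm{v^{(j)}}.
\]
Integrating $\frac d{ds}\big[s\,v(s^\epsilon x)\big]$ over $0<s<1$, we find
\begin{equation}\label{key}
v=w+\epsilon xw_x.
\end{equation}
Hence $\norm{v-w}_i\le C\epsilon\norm v_{i+1}$ for $i=0,1,2$, which contains \eqref{p1}. The interpolation bounds now give $\norm{v-I_hw}_i\le C(\epsilon+h^{j-i})\norm v_j$ for $0\le i<j\le2$. Since $|c|\le r\norm{v-I_hw}$, estimate \eqref{p2} follows. So does \eqref{p3}, because $I_hv-\Pi v=I_h(v-w)-cx$.

Let $v\in H^2\cap V_0$. By \eqref{ritz} and an integration by parts,
\[
a(\Pi v,\chi)=-(w_{xx},\chi)+\frac{\chi(1)}\epsilon\Big[\epsilon w_x(1)+w(1)+r(x,I_hw)+c\big(1+\epsilon+\tfrac r3\big)\Big].
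\]
By \eqref{key} and the definition of $c$, the bracket equals $v(1)+r(x,v)=0$.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(H)} and let $y_0\in H^2\cap V_0$. For every $\epsilon>0$, every partition and every $t\ge0$,
\begin{align}
\norm{y-y_h^\epsilon}&\le Ce^{-\gamma t}(\epsilon+h),\qquad|u-u_h^\epsilon|\le Cre^{-\gamma t}(\epsilon+h),\label{m1}\\
\norm{y-y_h^\epsilon}_1&\le Ce^{-\gamma t}\Big(\sqrt\epsilon+h+\frac{rh^2}{\sqrt\epsilon}\Big).\label{m2}
\end{align}
\end{theorem}
\begin{proof}
Since $|u-u_h^\epsilon|\le r\norm{y-y_h^\epsilon}$, it suffices to estimate the state. If $\epsilon>1$, then $\en{I_hy_0}\le C$, and the claims follow from \eqref{regb} and \eqref{dstab}.

Let $\epsilon\le1$, and put $W=\Pi y$ and $\theta=y_h^\epsilon-W$. Then $W_t=\Pi y_t$. By \eqref{p2} and \eqref{regb},
\begin{equation}\label{yW}
\norm{y-W}_1\le Ce^{-\gamma t}(\epsilon+h),\qquad\norm W_\infty\le\norm W_1\le Ce^{-\gamma t}.
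\end{equation}
From \eqref{fem} and \eqref{p4},
\[
(\theta_t,\chi)+\nu a(\theta,\chi)=(f(W+\theta)-f(W)+g,\chi)\qquad\forall\chi\in S_h,
\]
where $g=f(W)-W_t+\nu(Ky)_{xx}$. Replacing $\chi$ by $M\chi$ turns this into \eqref{diff} with $X=S_h$. By \eqref{d1},
\[
g=(y_t-\Pi y_t)-\nu(y-Ky)_{xx}+f(W)-f(y).
\]
As $y$ and $W$ are uniformly bounded, Lemma \ref{proj} gives $\norm g\le C(\epsilon+h)(\norm{y_t}_1+\norm y_3)$. Hence $G\le C(\epsilon+h)$ by \eqref{regb}. Finally, \eqref{p3} gives
\[
\norm{\theta(0)}_1\le C(\epsilon+rh^2),\qquad\en{\theta(0)}\le\frac C{\sqrt\epsilon}\norm{\theta(0)}_1\le C\Big(\sqrt\epsilon+\frac{rh^2}{\sqrt\epsilon}\Big).
\]
All the hypotheses of Lemma \ref{dep} hold with $L=C$. Combining \eqref{e1} and \eqref{e2} with \eqref{yW} proves \eqref{m1} and \eqref{m2}.
\end{proof}

We can now deduce \cite[Theorem 5.1]{KS}.

\begin{corollary}\label{cor}
Assume \eqref{A} and let $y_0\in H^2\cap V_0$. If $\epsilon\le1$, then $y$ is global and \eqref{KS} holds for all $t\ge0$, with $C$ replaced by $Ce^{-(\nu-\alpha)t}$. The constant depends only on $\nu,\alpha,\delta$ and a bound for $\norm{y_0}_2$. If $\epsilon>1$, then \eqref{KS} holds on the whole interval of existence of $y$, with a constant that depends also on an upper bound for $r$.
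\end{corollary}
\begin{proof}
Let $\epsilon\le1$. Then (H) holds with $r_0=\sqrt{3/2}$ and $\gamma=\nu-\alpha$, because $r_0^2+r_0+3<6$. Condition \eqref{A} bounds $r/\sqrt\epsilon$, so \eqref{m2} and the inequality $2h\le\sqrt\epsilon+h^2/\sqrt\epsilon$ give
\[
e^{\gamma t}\norm{y-y_h^\epsilon}_1\le C(\sqrt\epsilon+h)\le C\Big(\sqrt\epsilon+\frac{h^2}{\sqrt\epsilon}\Big).
\]
Together with $|u-u_h^\epsilon|\le r\norm{y-y_h^\epsilon}$, this implies all three estimates in \eqref{KS}.

For $\epsilon>1$, it suffices to show that $\norm y_1+\norm{y_h^\epsilon}_1\le C$. Under (H), this follows from \eqref{regb} and \eqref{dstab}. The Appendix proves it without (H).
\end{proof}

\begin{remark}
The proof in \cite{KS} invokes Lemma 2.1 there, and so it assumes the stability condition in {\rm(H)} for every $\epsilon$. The Appendix is not needed in that range. We include it to cover the large gains that \eqref{A} formally admits when $\epsilon>1$.
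\end{remark}

\begin{remark}
Under the hypotheses of Theorem \ref{main}, let $\epsilon\le1$ and let $y^\epsilon\in H^1_{\rm loc}([0,\infty);L^2)$ be a $V$-valued solution of \eqref{pen}. The argument based on \eqref{e1} applies with $S_h$ replaced by $V$, $I_h$ by the identity, and $h$ by $0$. It gives
\[
e^{2\gamma t}\norm{y-y^\epsilon}^2+\int_0^te^{2\gamma s}\norm{y-y^\epsilon}_1^2ds\le C\epsilon^2,
\]
compared with the bound $C\epsilon$ in \cite[Theorem 4.1]{KS}.
\end{remark}

\begin{remark}
Suppose, in addition to the hypotheses of Theorem \ref{main}, that $\int_0^\infty e^{2\gamma t}\norm{y_t}_2^2dt<\infty$. Using \eqref{p2} with $i=0$ and $j=2$ in the proof, we may then replace $\epsilon+h$ by $\epsilon+h^2$ in \eqref{m1}, with $C$ depending also on this integral. This agrees with the orders $1$, $1.34$ and $2$ observed for the state in \cite[Section 6]{KS} when $\epsilon$ is proportional to $h$, $h^{4/3}$ and $h^2$.
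\end{remark}

\section*{Appendix.}
Assume \eqref{A}, $\epsilon>1$ and $r\le r_0$, where $r_0$ is now arbitrary. Let $y$ be a solution on $[0,T)$. We prove that $\norm y_1+\norm{y_h^\epsilon}_1\le C$, with $C$ depending only on $\nu,\alpha,\delta,r_0$ and a bound for $\norm{y_0}_1$. Lemma \ref{sym} remains available, since it does not use (H).

We first bound the two feedback integrals. For $v\in V$, \eqref{A} and \eqref{basic} give
\[
Bv\,v(1)\ge-\tfrac14r^2(x,v)^2\ge-\tfrac\epsilon8\norm v^2,\qquad\text{so}\qquad\nu a(v,v)\ge\tfrac{15}8\nu\norm v^2\ge\alpha\norm v^2.
\]
Taking $\chi=y_h^\epsilon$ in \eqref{fem} shows that $\norm{y_h^\epsilon}$ is nonincreasing. Hence $y_h^\epsilon$ is global and $|(x,y_h^\epsilon)|\le C$.

For $y$ we use a standard argument of Kato type. Let $y^\pm=\max(\pm y,0)$, $P_\pm=(x,y^\pm)$ and $Q=\max(P_+,P_-)$. These three functions of $t$ are continuous on $[0,T)$ and locally absolutely continuous on $(0,T)$. At a time when $P_+\ge P_-$, we have $y(t,1)\le0$. Thus $y$ vanishes at both ends of each component $(p,q)$ of $\{x\in(0,1):y(t,x)>0\}$. For almost every such time,
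\[
\int_p^qxy_{xx}\,dx=qy_x(t,q)-py_x(t,p)\le0.
\]
H\"older's inequality gives $(x,(y^+)^3)\ge4P_+^3$. Multiplying \eqref{d1} by $x$ and integrating over $\{y>0\}$, we obtain $P_+'\le\alpha P_+-4\delta P_+^3$ at almost every such time. The same argument applies to $-y$. Therefore $Q'\le\alpha Q-4\delta Q^3$ almost everywhere, and
\[
|(x,y)|\le Q\le\max\big(Q(0),\sqrt{\alpha/(4\delta)}\big).
\]

Now let $v$ be $y_h^\epsilon$ or $y$, using the forms with $\epsilon=0$ in the second case. Taking $\chi=v$ in \eqref{weak} and using $|(x,v)|\le C$, we get
\[
\frac12\frac d{dt}\norm v_*^2+\nu\en v^2\le C+C\norm v_{L^4}^2+C\norm v_{L^4}^3-\delta\norm v_{L^4}^4\le C.
\]
By \eqref{basic}, it follows that $\norm v\le C$, and then that $\norm{f(v)}\le C\en v$. Testing with $v_t$, as in Lemma \ref{dep}, gives $\frac d{dt}b(v,v)\le C\en v^2$. For $v=y$, this step uses the identity $\frac d{dt}b(y,y)=-2\ip{y_{xx}}{y_t}$, which follows by mollification in time.

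For a sufficiently large constant $N$, the function $E=b(v,v)+N\norm v_*^2$ thus satisfies
\[
E'\le C-\en v^2,\qquad\big|E-\en v^2\big|\le C.
\]
Hence $E'+E\le C$. Since $\epsilon>1$, we have $E(0)\le C$ in both cases. Therefore $\en{v(t)}\le C$, as required. \qed

\end{document}
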